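# The price of the prior in scratch games

Claude

*Autonomous unpublished manuscript*

**Abstract** In a scratch game problem, each arm of a bandit is a finite stock of winning and losing tickets. We ask how many times more a player can win by knowing the distribution of the winning rates, and show that the answer is governed by the sizes of the games. When the sizes are comparable, one policy earns a constant fraction of the Bayes-optimal gain, for every exchangeable prior, at every time, and for arbitrary unknown starting dates. There is no additive term, and the classical Bernoulli bandit is a special case. For $K$ games of arbitrary sizes, the same policy loses a factor $O(\log K/\log\log K)$, which is optimal. When the games start together, we determine the best factor, up to universal constants, for every list of sizes and every horizon. For Pareto sizes, a phase transition occurs at shape parameter 1.

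**Keywords** Scratch games · Bayesian multi-armed bandits · Prior-independent approximation · Rare rewards

## 1 Introduction

A bandit player chooses among $K$ sources of rewards and learns about a source only by using it. In the *scratch games* of Féraud and Urvoy (2012, 2013), each source is a finite stock of tickets, of known size, which appears at an unknown date. A game stands for an advertising contract and a winning ticket for a click. In their experiments, a Bayesian policy does best when its prior fits the data. What is such prior knowledge worth?

Regret bounds do not settle this question. When clicks are rare and contracts are numerous, most games never yield a win, and nobody can approach a player who knows which game is which. Even the bound $O(\sqrt{G^*K\ln K})$ of Auer et al. (2002) is empty until the optimal gain $G^*$ exceeds $K\ln K$. Yet policies can differ by large factors in this regime. We therefore compare a policy with the Bayes-optimal one through the *ratio* of their gains.

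Constant-factor approximations of Bayes-optimal bandit policies are known (Farias and Madan 2011; Gupta et al. 2011; Guha and Munagala 2013), but they take the prior as input. So do the threshold policies for mortal bandits of Chakrabarti et al. (2008). The competitive guarantee of Sellke and Valiant (2026) for Thompson sampling also uses the true prior, and it counts mistakes rather than rewards. Another approach learns the prior over a sequence of tasks (Basu et al. 2021), whereas we have a single run.

Our criterion is that of prior-independent optimization (Hartline et al. 2020). It amounts to competing with a player who knows the arms up to a permutation, a benchmark used in pure exploration (Simchowitz et al. 2017; Katz-Samuels and Jamieson 2020). Li (2026) obtains prior-free ratios for a different model, in which arms improve with use. To our knowledge, no prior-free constant-factor guarantee on the Bayes-optimal gain was known, even for the classical Bernoulli bandit.

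After defining the *price of the prior* in Sect. 2, we prove the following:

- For unknown starting dates (Sect. 3), one policy loses at most a constant factor when the sizes are comparable, and at most $O(\log K/\log\log K)$ in general.
- For a common starting date (Sect. 4), an explicit function of the sizes gives the price up to universal constants. The general bound above is tight, and the Pareto law simulated by Féraud and Urvoy (2013) lies exactly at the threshold beyond which the price is unbounded.

## 2 Problem setup: the price of the prior

There are $K$ games. Game $i$ has $N_i\ge1$ tickets and is available from step $t_i$ on. At each step, the player scratches the next ticket of an available game and receives 0 or 1. We call $(N_i,t_i)_{i\le K}$ the *schedule*. As forced idle steps can be deleted, we assume that $\sum_{i:t_i\le t}N_i\ge t$ for all $t$ up to the horizon $T$.

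An arbitrary list $\mathbf p=(p_1\le\dots\le p_K)$ of rates in $[0,1]$, with mean $\mu>0$, is assigned to the games by a uniformly random bijection $\sigma$. We call $\ell$ the *label* of the game $\sigma(\ell)$. A game of size $N$ and rate $p$ receives a $\mathrm{Binomial}(N,p)$ number of winning tickets, in uniformly random order, independently of the other games.

Our upper bounds also hold for *exact urns*, in which this game has exactly $pN$ winning tickets, whenever all the products $p_\ell N_i$ are integers.

Let $G_T(\pi,\mathbf p)$ be the expected gain of a policy $\pi$ after $T$ steps. Let $V_T(\mathbf p)$ be its maximum over all policies, including those that know $\mathbf p$, $T$ and the whole schedule. No policy is told $\sigma$. Define

$$r_T(\pi)=\sup_{\mathbf p}\frac{V_T(\mathbf p)}{G_T(\pi,\mathbf p)},\qquad \rho_T=\inf_\pi r_T(\pi).$$

The infimum is over policies that may know $T$ and the schedule, but not $\mathbf p$. We call $\rho_T$ the *price of the prior*.

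An exchangeable prior on the rates is a mixture of randomly permuted lists, and revealing the list can only help. Hence $r_T(\pi)$ is exactly the worst ratio, over exchangeable priors, between the Bayes-optimal gain and the gain of $\pi$.

We write $\lesssim$ and $\asymp$ for relations that hold up to universal constant factors.

## 3 A prior-free algorithm for unknown starting dates

### 3.1 Introduction

The three algorithms of Féraud and Urvoy (2013) have unbounded ratios, even for equal sizes. Take $K$ games of size $T$, one of rate 1 and the others of rate 0, and let $K\to\infty$. Trying new games until one wins, and then keeping it, earns $T(T+1)/(2K)$.

UCBWR opens $T$ different games. E3FAS has exploration parameter 1 and plays uniformly. TSWR, with its uniform prior and random tie-breaking, returns to a game with vanishing probability. Each earns $(1+o(1))T/K$, and so loses a factor $(T+1)/2$.

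The remedy is to treat the search for a first win separately from its exploitation.

### 3.2 SSF

The policy SSF (*Sweep, Scout, Follow*) keeps a cursor in each game. To *read* a game is to advance its cursor by one ticket and observe that ticket, scratching it unless this has already been done. The parameter of SSF is a *scout*: a sequence of probability vectors $q_t$ on the games started by step $t$, which does not depend on the rewards.

**Algorithm 1** (SSF). At step $t$, choose one of three modes uniformly at random.

- **Sweep.** List all tickets by starting date, then by game, then by position. At the $z$-th sweep step, scratch the $z$-th ticket of the list if it is still unscratched. No cursor moves.
- **Scout.** Draw $i$ from $q_t$. If $i$ is not flagged and has an unread ticket, read it. If that ticket wins, flag $i$.
- **Follow.** Among the flagged games with an unread ticket, read one that maximizes $(1+w_i)/(1+n_i)$. Here $n_i$ and $w_i$ count the tickets and the wins read from $i$ in follow mode.

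A step at which nothing is scratched may be spent on any available ticket, without moving a cursor.

For unknown starting dates we use the following scout. Consider the distinct nonempty sets among the nested sets

$$J_t^h=\{i:t_i\le t,\ N_i\ge 2^h\},\qquad h=0,1,2,\dots$$

Given an integer $L\ge1$, go through them from the smallest to the largest. Keep the first, and then keep each set that has more than $L$ times as many elements as the last one kept. Let $L_t$ be the least $L$ for which at most $L$ sets are kept. To draw from $q_t$, choose uniformly one of the sets kept for $L_t$, and then a uniform game in it.

**Theorem 1** *Let $D$ be the number of distinct values of $\lfloor\log_2N_i\rfloor$, and let $\kappa$ be the least positive integer with $\kappa^\kappa\ge K$. For every schedule and every $T$, SSF with this scout satisfies*

$$r_T(\mathrm{SSF})\lesssim\min(D,\kappa).$$

Here $\kappa\sim\log K/\log\log K$. The policy knows neither $T$, nor $K$, nor anything about a game before it starts.

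**Corollary 1.1** *If all games have the same size, SSF with the uniform scout earns a universal constant fraction of $V_T(\mathbf p)$, for all lists, starting dates and horizons.*

This is the case $D=1$. For exact urns, it covers arbitrary numbers of winning tickets, and the competitor may count the winners already drawn. For sizes at least $T$, it covers the classical Bernoulli bandit. The proof of Theorem 1 is given in the Appendix.

## 4 The price of the prior for a common starting date

### 4.1 Introduction

In this section all games start at step 1. Suppose that one game has rate $p$ and the others have rate 0. Testing a game takes about $1/p$ tickets, so an informed player tests the $pT$ largest games. A player who does not know $p$ must test a few large games deeply and also many small games briefly. We show that this conflict accounts for the whole price of the prior.

### 4.2 The ladder of sizes

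For an integer $1\le H\le\sum_iN_i$, put $a_i=\min(N_i,H)$ and $K'=\min(K,H)$. For real $k\ge0$, define

$$A(k)=\max\Big\{\sum_ia_iy_i:\ 0\le y_i\le1,\ \sum_iy_i\le\min(k,H)\Big\}.$$

For $k\le K'$, this is the total capped size of the $k$ largest games. The function $A$ is concave, increasing on $[0,K']$ and constant afterwards. We write $A^{-1}$ for its inverse on $[0,K']$.

The *ladder* $k_1<\dots<k_n$ starts at $k_1=A^{-1}(H)$. The next rung $k_{j+1}$, if there is one, is the least $k$ such that

$$A(k)\ge2A(k_j)\qquad\text{and}\qquad \frac{A(k)}k\le\frac{A(k_j)}{2k_j}.$$

This discretization of a concave function comes from interpolation theory (Brudnyi and Krugljak 1991). Set

$$m_j(\lambda)=A^{-1}\!\Big(\frac{A(k_j)}\lambda\Big),\qquad \Lambda(H)=\min\Big\{\lambda\ge1:\ \sum_{j=1}^n\frac{m_j(\lambda)}{k_j}\le1\Big\}.$$

By continuity, the sum equals 1 at $\lambda=\Lambda(H)$. Let $y^{(j)}$ attain the maximum defining $A(m_j(\Lambda(H)))$. Then $d^H=\sum_jy^{(j)}/k_j$ is a probability vector on the games.

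**Theorem 2** *For every list of sizes and every $T\le\sum_iN_i$,*

$$\rho_T\asymp\Lambda(T).$$

*Moreover, SSF with the scout $q_t=d^{H}$, where $H=2^{\lfloor\log_2t\rfloor}$, satisfies $r_T(\mathrm{SSF})\lesssim\rho_T$ for all these $T$ simultaneously.*

**Corollary 2.1** *The largest value of $\rho_T$, over horizons and schedules with $K$ games and at most $D$ values of $\lfloor\log_2N_i\rfloor$, is of order $\min(D,\kappa)$. This order is attained with a common starting date.*

**Corollary 2.2** *Fix $\beta>0$, and suppose that the sorted sizes $N_1\ge\dots\ge N_K$ are within a fixed factor of $N_1i^{-\beta}$. With constants depending only on $\beta$ and that factor,*

$$\max_T\rho_T=\begin{cases}\Theta(1)&\text{if }\beta\ge1,\\ \Theta\big((\log K)^{1-\beta}\big)&\text{if }\beta<1.\end{cases}$$

These sizes are the quantiles of a Pareto law of shape $1/\beta$. The synthetic problems of Féraud and Urvoy (2013) use the critical value $\beta=1$.

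The proofs are given in the Appendix. The lower bounds use only lists with a single nonzero rate $p$. They therefore also hold for independent rates drawn from $(1-\varepsilon)\delta_0+\varepsilon\delta_p$, by letting $\varepsilon\to0$.

## 5 Conclusion

Knowing the prior is worth only a constant factor among games of comparable sizes. With unequal sizes it can be worth a factor of order $\log K/\log\log K$, because it tells the player how deeply to test a game.

The results concern binary rewards and rates assigned independently of the schedule. The constants in our proofs are large, and SSF does not aim at vanishing regret, since it never stops sweeping. We leave open the best constant in Corollary 1.1, and a formula like that of Theorem 2 for each schedule with staggered dates.

## Appendix

### A.1 Ticket sequences

Sections A.1–A.4, and the upper bound in A.5, apply to both binomial and exact urns.

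Consider a game of size $N$ and rate $p>0$. Let $g$ be the position of its first winning ticket. When $g\le N$, let $S(n)$ count the winners among the next $n$ tickets, and put

$$v=\min_{0\le n\le N-g}\frac{1+S(n)}{1+n}.$$

The follow index of the game never falls below $v$.

**Lemma 1**

*(a) Each ticket wins with probability $p$, and with probability at least $p$ given that all earlier tickets lose.*

*(b) If a policy scratches $n$ tickets of the game by a given step and finds $w$ winners, then $E[w]\le4pE[n]$.*

*(c) On $\{g\le N\}$, we have $P(v\ge p/2\mid g)\ge1/2$.*

*Proof* Part (a) is immediate, and so is (b) for binomial urns. In an exact urn, each of the first $\lceil N/2\rceil$ draws wins with conditional probability at most $2p$. The later draws yield at most $pN\,1\{n>N/2\}\le2pn$ winners. This proves (b).

For (c), let $\gamma_k$ be the distance from $g$ to the $k$-th subsequent winner. For a binomial urn, extend the tickets to an infinite independent sequence. For an exact urn, append a fictitious winner at position $N+1$, so that $\gamma_k$ is defined for $k\le pN$. In both cases $v\ge\inf_kk/\gamma_k$.

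Given $g$, the increments of $\gamma$ are exchangeable with mean at most $1/p$. Their averages $\gamma_k/k$ form a reverse martingale, so Doob's maximal inequality gives $P(\sup_k\gamma_k/k>2/p\mid g)\le1/2$. □

### A.2 The informed player

Call a label $\ell$ *high* if $\ell>K/2$. The other labels have $p_\ell\le2\mu$. The next lemma is a swapping argument in the spirit of Simchowitz et al. (2017).

**Lemma 2** *Suppose that a policy makes at most $B$ plays in a fixed set $J$ of games by step $t$. For every high label $\ell$,*

$$P\big(\sigma(\ell)\in J\text{ and it has yielded a win by step }t\big)\le 8p_\ell B/K.$$

*Proof* Write $p=p_\ell$, which we may assume positive. Let $n_m$ count the plays on label $m$ by step $t$. Condition on the set $S\ni\ell$ of labels assigned to $J$.

Take $m\in S$ with $m<\ell$. Condition further on the unordered pair of games carrying $\ell$ and $m$, on the labels and tickets of all other games, and on the coins of the policy. Let $Z$ be the number of plays that would be made on the pair by step $t$ if all its tickets lost.

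The actual run follows this hypothetical run until the first win in the pair. Such a win has probability at most $\min(1,pZ)$. The $z$-th hypothetical play is on label $m$ for one of the two equally likely assignments. Under that assignment, it takes place with probability at least $1-p(z-1)$. Therefore

$$E[n_m]\ge\frac12\sum_{z=1}^Z(1-p(z-1))^+\ge\frac14\min(Z,1/p).$$

It follows that $P(\ell\text{ has won}\mid S)\le4pE[n_m\mid S]$. By Lemma 1(b), this also holds for $m=\ell$. Averaging over $m\in S_\ell=S\cap\{1,\dots,\ell\}$ bounds the probability by $4pB/|S_\ell|$. Finally, symmetry among the labels $1,\dots,\ell$ gives $E[1\{\ell\in S\}/|S_\ell|]\le1/\ell\le2/K$. □

Fix a policy attaining $V_T(\mathbf p)$. Let $o_\ell(s)$ be its expected number of plays on label $\ell$, by step $s$, *after* the first win on that label.

By Lemmas 1(a) and 2, the expected number of its other plays on a high label, multiplied by $p_\ell$, is at most $8p_\ell T/K$. Lemma 1(b) then gives

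$$V_T(\mathbf p)\le4\Big(2\mu T+8\mu T+\sum_{\ell\text{ high}}p_\ell\,o_\ell(T)\Big).\tag{1}$$

### A.3 Reduction to the choice of a scout

For a given scout, put $e_i(t)=\sum_{u\le t}q_u(i)$ and

$$U(p,s)=\sum_{x=1}^s\ \sum_{i:\,2N_i\ge x}\min\big(1,\,p\,e_i(s-x)\big).$$

**Lemma 3** *Let $\alpha\ge1$. Suppose that, for all high labels $\ell$ and all integers $s\in[T/2,T]$,*

$$K\,o_\ell(s)\le\alpha\,\big(U(p_\ell,s)+T\big).\tag{2}$$

*Then $V_T(\mathbf p)\lesssim\alpha\,G_T(\mathrm{SSF},\mathbf p)$.*

The proof has four steps:

- We bound the gain from below by an integral, over thresholds, of a number of follow steps.
- We bound that number pathwise, in terms of the flagging times.
- We take expectations with a second-moment estimate.
- We compare the result with (1), threshold by threshold.

*Step 1.* Write $G=G_T(\mathrm{SSF},\mathbf p)$, and let $W$ be the number of winners read by step $T$. Every ticket read or swept has been scratched, and the sweep does not depend on the tickets. Hence

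$$G\ge E[W],\qquad G\ge\mu T/3.\tag{3}$$

At a follow step $t\le T$, let $I_t$ be the index of the game read, or 0 if there is none. If game $i$ is read, give the step the credit

$$c_t=\max\Big(v_i,\ \min\{I_u:\ u\in[t,T]\text{ a follow step}\}\Big).$$

Otherwise put $c_t=0$. The use of a running minimum of the index is borrowed from Weber (1992).

Every credit for game $i$ is at most the index at its last follow read. In terms of the final counts, that index is at most $(1+w_i)/n_i$. The credits for $i$ thus sum to at most $1+w_i$, which is the number of winners read from $i$, including the one that flagged it. With $C(\theta)=\#\{t:c_t>\theta/2\}$, we obtain

$$\int_0^\infty C(\theta)\,d\theta\le2W.\tag{4}$$

*Step 2.* Fix $\theta>0$ and $s\le T$. Let $\tau_i$ be the step at which game $i$ is flagged, or $\infty$ if it never is. Call a game $i$ of rate $p$ *good* if

$$p>\theta,\qquad pN_i\ge2,\qquad g_i\le\lceil N_i/2\rceil,\qquad v_i\ge p/2.$$

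Put $Y_i=1\{i\text{ good}\}\min(\lfloor N_i/2\rfloor,s-\tau_i)^+$. Let $X_i\le Y_i$ count the follow steps in $(\tau_i,\tau_i+Y_i]$, and let $B$ count those in $(s,T]$. We claim that, for every nonempty set $Q$ of games,

$$C(\theta)\ge\min\Big(\sum_{i\in Q}X_i,\ B+\max_{i\in Q}X_i\Big).\tag{5}$$

Let $u\le T$ be the last follow step with $I_u\le\theta/2$, or 0 if there is none. All later follow steps count in $C(\theta)$. A good game flagged before $u$ has been read entirely before $u$, since its index stays above $\theta/2$. Its follow reads number at least $\lfloor N_i/2\rfloor\ge X_i$, and they all count.

If $u>s$, this gives $C(\theta)\ge\sum_iX_i$. If $u\le s$, the last $B$ follow steps count. For each $i$, so do at least $X_i$ steps up to $s$: its own follow reads if $\tau_i<u$, and the steps defining $X_i$ if $\tau_i>u$. This proves (5).

Consequently, with a sum over ordered pairs,

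$$C(\theta)\ge\sum_{i\in Q}X_i-\frac1{B+1}\sum_{i\ne j\in Q}X_iX_j.\tag{6}$$

Indeed, if $\sum_{j\in Q\setminus\{i\}}X_j\le B$ for some $i\in Q$, then (5) gives $C(\theta)\ge\sum_{j\in Q}X_j$. Otherwise, the right side of (6) is nonpositive.

*Step 3.* Given the assignment and the tickets, $Y_i$ is determined at the stopping time $\tau_i$, so $E[X_i]=E[Y_i]/3$. The variable $B$ is $\mathrm{Binomial}(T-s,1/3)$ and independent of $(Y_i)_i$. With $b=T-s+1$, it satisfies $E[1/(B+1)]\le3/b$.

We use the following form of negative association (Dubhashi and Ranjan 1998). If balls are thrown independently into bins, not necessarily with the same law, then nondecreasing functions of disjoint sets of ball-in-bin indicators have nonpositive covariance.

Given the assignment and the tickets, $Y_i$ is a nondecreasing function of the indicators "the scout draws $i$ at step $u$". Given the assignment, the tickets of distinct games are independent. Thus $E[Y_iY_j\mid\sigma]\le E[Y_i\mid\sigma]E[Y_j\mid\sigma]$ for $i\ne j$, and each factor depends only on the label of its own game. Averaging over distinct labels gives

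$$E[Y_iY_j]\le\frac K{K-1}E[Y_i]E[Y_j]\le2E[Y_i]E[Y_j].$$

Let $y=\sum_iE[Y_i]$, and put each game in $Q$ independently with probability $\eta=\min(1,b/(36y))$. Then (6) gives

$$E[C(\theta)]\ge\frac{\eta y}3-\frac{6\eta^2y^2}b\ge\min\Big(\frac y6,\frac b{216}\Big).\tag{7}$$

To bound $y$, condition on game $i$ having a rate $p>\theta$ with $pN_i\ge2$. Let $z$ be the number of scout draws of $i$ by step $t$. By Lemma 1(a),

$$\begin{aligned}P(\tau_i\le t,\ g_i\le\lceil N_i/2\rceil)&\ge E\big[1-(1-p)^{\min(z,\lceil N_i/2\rceil)}\big]\\&\ge(1-e^{-1})\big(1-\exp(-p\,e_i(t)/3)\big)\ge\tfrac16\min(1,p\,e_i(t)).\end{aligned}$$

Requiring $v_i\ge p/2$ costs a further factor 2, by Lemma 1(c). For a good game, $6Y_i$ is at least the number of integers $x\in[1,2N_i]$ with $\tau_i\le s-x$. The games with $pN_i<2$ contribute at most $\sum_i4e_i(T)=4T$ to $U(p,s)$. Setting

$$F(\theta)=\frac{\#\{\ell:p_\ell>\theta\}}K,\qquad U_\theta(s)=\frac1K\sum_{\ell:p_\ell>\theta}U(p_\ell,s),$$

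we find $72y\ge U_\theta(s)-4TF(\theta)$. Together with (7), this gives

$$\min\big(U_\theta(s),\,T-s+1\big)\le432E[C(\theta)]+4TF(\theta).\tag{8}$$

*Step 4.* Let $O_\theta(s)$ be the sum of $o_\ell(s)$ over high labels with $p_\ell>\theta$. Choose $s=T-\lfloor O_\theta(T)/2\rfloor\ge T/2$. There is one play per step, so both $O_\theta(s)$ and $T-s+1$ are at least $O_\theta(T)/2$. By (2) and (8),

$$O_\theta(T)/2\le\alpha\big(432E[C(\theta)]+5TF(\theta)\big).$$

Integrating over $\theta$ and using (4), we get

$$\sum_{\ell\text{ high}}p_\ell\,o_\ell(T)\le2\alpha\big(864E[W]+5\mu T\big).$$

The lemma follows from (1) and (3). □

### A.4 Theorem 1

Let $L=\min(D,\kappa)$. There are at most $D$ distinct nonempty sets $J_u^h$. With parameter $\kappa$, a $(\kappa+1)$-th kept set would have more than $\kappa^\kappa\ge K$ elements. Hence $L_u\le L$ for every $u$.

Each nonempty $J_u^h$ contains a kept set $J'$ with $|J_u^h|\le L_u|J'|$, and $q_u\ge1/(L_u|J'|)$ on $J'$. Therefore

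$$\sum_{i\in J_u^h}\min\big(q_u(i),1/|J_u^h|\big)\ge1/L.\tag{9}$$

Fix $h$, a step $t$, and a high label $\ell$ of rate $p$. Put $J=\{i:N_i\ge2^h\}$ and $\nu_u=|J_u^h|$, with $\nu_0=0$. Let $\Pi/K$ be the probability that $\sigma(\ell)\in J$ and that the informed player has won on it by step $t$. We show that

$$\Pi\le16L\sum_{i\in J}\min(1,p\,e_i(t)).\tag{10}$$

Assume $\Pi>0$. The games starting after step $u$ receive at most $t-u$ plays by step $t$. Lemma 2 thus gives

$$\Pi\le\nu_u+8p(t-u)\qquad(0\le u\le t).$$

Put $b=\lceil\Pi/(16p)\rceil$. Taking $u=0$ shows that $b\le t$. Each of the $b$ steps $u\in[t-b+1,t]$ has $\nu_u\ge\Pi/2$.

For $i\in J$, let $e_i'$ be the sum of $\min(q_u(i),1/\nu_u)$ over these steps. Then $e_i'\le e_i(t)$ and $e_i'\le2b/\Pi$, while $\sum_{i\in J}e_i'\ge b/L$ by (9). Since $p\ge\Pi/(16b)$,

$$\min(1,p\,e_i(t))\ge\frac{\Pi\, e_i'}{16b}.$$

Summing over $i\in J$ proves (10).

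To make at least $x$ plays on a game after its first win and by step $s$, the player needs the game to have size at least $x$, and the win to occur by step $s-x$. Apply (10) with $h=\lfloor\log_2x\rfloor$ and $t=s-x$, and sum over $x$. This gives $Ko_\ell(s)\le16L\,U(p_\ell,s)$, and Lemma 3 concludes. □

### A.5 Theorem 2

Fix an integer $H\in[T/16,T]$, and let $A$, the ladder and $\Lambda$ refer to $H$. We prove two claims:

- If $e_i(\lfloor T/4\rfloor)\ge Hd_i^H/8$ for all $i$, then $r_T(\mathrm{SSF})\lesssim\Lambda(H)$.
- Every policy satisfies $r_T(\pi)\gtrsim\Lambda(H)$.

For $T\ge8$, taking $H=T$ and the constant scout $d^T$ then gives $\rho_T\asymp\Lambda(T)$. Taking for $H$ the power of two in $(T/16,T/8]$ gives the second assertion of the theorem. For $T<8$, Lemma 2 gives $Ko_\ell(T)\le8T^2\le56T$, so every scout has bounded ratio by Lemma 3.

For a nonnegative vector $d$, write

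$$f_d(k)=\sum_ia_i\min(1,kd_i).$$

We use two facts about the ladder. First, every rung satisfies $k_j\le2K'$: if a next rung exists, then $k=2K'$ meets both of its defining conditions. Second, $A^{-1}$ is convex and vanishes at 0, so

$$m_j(\lambda)\le k_j/\lambda,\qquad m_j(c\lambda)\le m_j(\lambda)/c\qquad(c,\lambda\ge1).\tag{11}$$

*Upper bound.* Let $d=d^H$. As $d\ge y^{(j)}/k_j$ coordinatewise,

$$f_d(k)\ge\min(1,k/k_j)\,A(k_j)/\Lambda\qquad\text{for every }j.$$

For $k\ge k_1$, let $k_j$ be the last rung not exceeding $k$. If $A(k)\le2A(k_j)$, rung $j$ gives $f_d(k)\ge A(k)/(2\Lambda)$. Otherwise $k_{j+1}$ exists, and minimality and continuity give

$$\frac{A(k_{j+1})}{k_{j+1}}=\frac{A(k_j)}{2k_j}\ge\frac{A(k)}{2k}.$$

Rung $j+1$ then gives the same bound. Since $A(k)\le H$ for $k<k_1$, we have for all $k$

$$A(k)\le H+2\Lambda f_d(k).\tag{12}$$

Take a high label $\ell$ of rate $p$. Let $z_i/K$ be the probability that $\sigma(\ell)=i$ and that the informed player wins on it by step $T$. Then $z_i\le1$, and $\sum_iz_i\le8pT\le128pH$ by Lemma 2. Thus $z/128$ is feasible for $A(pH)$, and

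$$Ko_\ell(T)\le\sum_i\min(N_i,T)z_i\le16\sum_ia_iz_i\le2048A(pH).$$

For integers $s\ge T/2$ and $x\le\lceil T/4\rceil$, we have $s-x\ge\lfloor T/4\rfloor$. Hence

$$U(p,s)\ge\sum_i\frac{a_i}4\min(1,pHd_i/8)\ge f_d(pH)/32.$$

With (12), these inequalities establish (2) with $\alpha=2^{17}\Lambda$. Lemma 3 proves the first claim.

*Lower bound.* Let $\pi$ have finite ratio $r\ge1$. Let $Td_i$ be its expected number of plays on game $i$ when every ticket loses, so that $\sum_id_i\le1$. For $0<k\le2H$, put $p=k/(2T)\le1$ and $\mathbf p=(0,\dots,0,p)$.

If game $i$ has rate $p$, then $\pi$ finds a winner with probability at most $\min(1,pTd_i)$. It then gains at most $p\min(N_i,T)\le16pa_i$ more in expectation. Therefore

$$K\,G_T(\pi,\mathbf p)\le pT+16pf_d(k)\le16p\,(H+f_d(k)).$$

An informed player can try the $\min(K,\lceil k/8\rceil)$ largest games in turn. It scratches the first $\lceil a_i/2\rceil$ tickets of game $i$, but abandons the game if its first $\lceil1/p\rceil$ tickets lose.

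If the game of rate $p$ is among those tried, at most $(k/8)(2/p)=T/2$ steps are spent before reaching it, which leaves enough time to finish. Each of its first $\lceil a_i/2\rceil$ tickets is scratched with probability at least $1-1/e$. Hence $KV_T(\mathbf p)\ge pA(k/8)/4\ge pA(k)/32$. With $R=512r$, we conclude that

$$A(k)\le R\,(H+f_d(k))\qquad(0<k\le2H).\tag{13}$$

Write $m_j=m_j(4R)$. At most $1+\log_2(2R)$ rungs have $A(k_j)<2RH$. By (11), they contribute at most 1 to $\sum_jm_j/k_j$.

For any other rung, (13) gives $f_d(k_j)\ge A(k_j)/(2R)=2A(m_j)$. Put $\bar a_j=A(m_j)/m_j$. At most $m_j$ games have $a_i>\bar a_j$, so they contribute at most $A(m_j)$ to $f_d(k_j)$. The remaining games contribute at least $A(m_j)=m_j\bar a_j$, whence

$$\frac{m_j}{k_j}\le\sum_{i:\,a_i\le\bar a_j}d_i\,\frac{a_i}{\bar a_j}.\tag{14}$$

Group these rungs by the value of $\lfloor\log_2\bar a_j\rfloor$. We have

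$$\frac{m_j}{k_j}=\frac{A(k_j)/k_j}{4R\,\bar a_j},$$

and the numerator at least halves from one rung to the next. The sum over a group is therefore at most four times its first term.

Now sum (14) over the first rungs of the groups. The coefficient of each $d_i$ is at most $1+1+\frac12+\frac14+\dots=3$. Altogether, $\sum_jm_j(4R)/k_j\le1+4\cdot3=13$. By (11), $\Lambda(H)\le52R$, which is the second claim. □

### A.6 Corollary 2.1

The upper bound is Theorem 1. For the lower bound, take an integer $2\le L\le D$ with $2(2L)^L\le K$. Let $T=H\ge K$ be a multiple of $2^L$. For $c=1,\dots,L$, create a class of $(2L)^c$ games of size $T2^{-c}$. Add games to class $L$ until there are $K$ in all.

Given a policy, let $d$ and $R$ be as in (13), and let $\delta_c$ be the mass of $d$ on class $c$. At $k=(2L)^c$, we have $A(k)\ge TL^c$ and

$$H+f_d(k)\le T\sum_{c'=0}^{c-1}L^{c'}+TL^c\sum_{c'\ge c}2^{c-c'}\delta_{c'}.$$

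Thus (13) gives $1\le R\big(2/L+\sum_{c'\ge c}2^{c-c'}\delta_{c'}\big)$. Summing over $c$ yields $L\le4R$, so $\rho_T\gtrsim L$.

The largest admissible $L$ is of order $\min(D,\kappa)$. If none is admissible, this minimum is bounded and $\rho_T\ge1$ suffices. □

### A.7 Corollary 2.2

In this proof, constants may depend on $\beta$ and on the fixed factor. Take $H=T$, and set

$$k_0=\max\big(1,(N_1/T)^{1/\beta}\big),\qquad\Phi(z)=\int_0^z\min(1,u^{-\beta})\,du.$$

Then $a_i\asymp a_1\min(1,(k_0/i)^\beta)$, so $A(k)\asymp a_1k_0\Phi(k/k_0)$ for $0<k\le2K'$.

Put $z_j=k_j/k_0$. Since $A(k)/k\asymp a_1$ for $k\le\min(k_0,2K')$, only $O(1)$ rungs have $z_j\le1$. Also $z_{j+1}\ge4z_j$ and $k_1\ge1$, so the number of rungs satisfies $n\lesssim\log K$. By (11), to prove $\Lambda\lesssim\lambda$ it suffices to show that $\sum_{j:z_j>1}m_j(\lambda)/k_j\lesssim1$.

*Case $\beta\ge1$.* The function $x\mapsto\Phi(e^x)$ is positive and concave on $[0,\infty)$, so $\Phi(\sqrt z)\ge\Phi(z)/2$ for $z\ge1$. For a large enough constant $\lambda$, we get $m_j(\lambda)/k_j\le z_j^{-1/2}$ whenever $z_j>1$. These terms have bounded sum, so $\Lambda\lesssim1$.

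*Case $\beta<1$.* Here $\Phi(z)\asymp z^{1-\beta}$ for $z\ge1$. Take for $\lambda$ a large enough constant times $n^{1-\beta}$. Then $m_j(\lambda)/k_j\le\max(1/z_j,1/n)$ whenever $z_j>1$. Hence $\Lambda\lesssim(\log K)^{1-\beta}$ for every $T$.

For the matching lower bound, take $T=N_1$. Then $k_0=k_1=1$, and $K'\gtrsim K^\beta$ because $N_K\ge1$. On $[1,2K']$ we have $A(k)\asymp a_1k^{1-\beta}$. For a large enough constant $c$, the rung $k_{j+1}$ therefore exists and is at most $ck_j$ whenever $ck_j\le K'$. Thus $n\asymp\log K$.

By (11), $\Lambda\le n$. For large $n$ and $j>n/2$, it follows that $A(k_j)/\Lambda\ge2^{j-1}a_1/n\ge a_1$. So $m_j(\Lambda)\ge1$, and $m_j(\Lambda)/k_j\asymp\Lambda^{-1/(1-\beta)}$. These terms sum to at most 1, which forces $\Lambda\gtrsim n^{1-\beta}$. Theorem 2 completes the proof. □

## References

- Auer, P., Cesa-Bianchi, N., Freund, Y., & Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 48–77.
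- Basu, S., Kveton, B., Zaheer, M., & Szepesvári, C. (2021). No regrets for learning the prior in bandits. In *NeurIPS*.
- Brudnyi, Yu. A., & Krugljak, N. Ya. (1991). *Interpolation functors and interpolation spaces*. North-Holland.
- Chakrabarti, D., Kumar, R., Radlinski, F., & Upfal, E. (2008). Mortal multi-armed bandits. In *NIPS*.
- Dubhashi, D., & Ranjan, D. (1998). Balls and bins: a study in negative dependence. *Random Structures & Algorithms*, 13(2), 99–124.
- Farias, V. F., & Madan, R. (2011). The irrevocable multiarmed bandit problem. *Operations Research*, 59(2), 383–399.
- Féraud, R., & Urvoy, T. (2012). A stochastic bandit algorithm for scratch games. In *ACML*, PMLR 25, 129–143.
- Féraud, R., & Urvoy, T. (2013). Exploration and exploitation of scratch games. *Machine Learning*, 92, 377–401.
- Guha, S., & Munagala, K. (2013). Approximation algorithms for Bayesian multi-armed bandit problems. arXiv:1306.3525.
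- Gupta, A., Krishnaswamy, R., Molinaro, M., & Ravi, R. (2011). Approximation algorithms for correlated knapsacks and non-martingale bandits. In *FOCS*.
- Hartline, J., Johnsen, A., & Li, Y. (2020). Benchmark design and prior-independent optimization. In *FOCS*.
- Katz-Samuels, J., & Jamieson, K. (2020). The true sample complexity of identifying good arms. In *AISTATS*.
- Li, X. (2026). Prior-free competitive ratios for improving bandits: scale, curvature and horizon are free, but not jointly under noise. arXiv:2609.17595.
- Sellke, M., & Valiant, G. (2026). Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389.
- Simchowitz, M., Jamieson, K., & Recht, B. (2017). The simulator: understanding adaptive sampling in the moderate-confidence regime. In *COLT*.
- Weber, R. (1992). On the Gittins index for multiarmed bandits. *The Annals of Applied Probability*, 2(4), 1024–1033.
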